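\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[The G\"otze--van Zwet expansion]{A Short Proof of the G\"otze--van Zwet Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the self-normalized sum of $N$ independent variables uniform on $\{-1,0,1\}$, G\"otze and van Zwet expanded the distribution function with an oscillatory term of order $N^{-1/2}$ and remainder $O(N^{-1})$. We give a short proof that rests on the normal approximation to the binomial law and the monotonicity of the integer part. The same argument bounds the mass of an interval in terms of its length and its distance from the origin, and turns the oscillatory term, except at the origin, into an explicit Fourier series.
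\end{abstract}

\maketitle

\section{Introduction}

How the normal approximation to a sum of $N$ i.i.d.\ variables can be improved depends on the arithmetic of their distribution. For summands with a density and enough moments, the corrections are the smooth terms of the Edgeworth series. For lattice summands the distribution function has jumps of order $N^{-1/2}$, and \citet{Esseen} showed that these are accounted for by one more term, built from the sawtooth function
\[
\tau(x)=x-\lfloor x\rfloor-\tfrac12 .
\]

For Student's statistic and for self-normalized sums, expansions of the smooth kind are available when the observations have a non-singular distribution and suitable moments; see \citet{Hall} and, for symmetric observations, \citet{BR}. Lattice observations are another matter. Division by a random scale destroys the lattice but leaves the statistic discrete, so that neither theory applies. \citet{GvZ} worked out what happens in the following example.

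Let $X_1,X_2,\dots$ be independent and uniformly distributed on $\{-1,0,1\}$. Among the first $N$ of them, let $T_N$ be the number that differ from $0$ and $S_N$ the number that equal $1$. The statistic is
\begin{equation}\label{W}
W_N=\frac{X_1+\dots+X_N}{\sqrt{X_1^2+\dots+X_N^2}}=\frac{2S_N-T_N}{\sqrt{T_N}},
\end{equation}
with $W_N=0$ if $T_N=0$. Its law is symmetric, and we write $F_N$ for its distribution function. The law of $T_N$ is binomial $(N,\frac23)$, and that of $S_N$ given $T_N=t$ is binomial $(t,\frac12)$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, let $\mu=ET_N=2N/3$, and put
\begin{equation}\label{A}
g(s)=\frac{3}{\sqrt{\pi N}}\,e^{-\frac9N(s-\frac N3)^2},\qquad
A_N(w)=\sum_{n=0}^N g(n)\,\tau\bigl(w\sqrt{2n}\bigr).
\end{equation}
The expansion of G\"otze and van Zwet is
\begin{equation}\label{Psi}
\Psi_N(w)=\Phi(w)-\mu^{-1/2}\varphi(w)A_N(w),\qquad w\ge0,
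\end{equation}
with $\Psi_N(-w)=1-\Psi_N(w-)$ for $w>0$. By the mass that $\Psi_N$ gives to $[a,b]$ we mean $\Psi_N(b)-\Psi_N(a-)$. All constants implied by $O(\cdot)$ in this paper are absolute.

\begin{theorem}\label{main}
As $N\to\infty$,
\begin{equation}\label{atoms}
P(W_N=0)=\sqrt{\frac3{4\pi N}}+O(N^{-1}),\qquad
\sup_{w\ne0}P(W_N=w)=O(N^{-1}),
\end{equation}
and
\begin{equation}\label{expansion}
\sup_w|F_N(w)-\Psi_N(w)|=O(N^{-1}).
\end{equation}
A closed interval of length $\ell$ at distance $d>0$ from the origin has mass $O(N^{-1}+\ell/d)$ under both $F_N$ and $\Psi_N$.
\end{theorem}

This is Theorem 1.1 of \citet{GvZ}, with its last assertion made quantitative. They state that closed intervals of length $O(N^{-1})$ avoiding the origin have mass $O(N^{-1})$, and they prove it for intervals at distance at least a fixed $\epsilon>0$ from the origin. Our bound contains this case. Some dependence on $d$ is unavoidable: at the end of Section 2 we exhibit intervals of length $O(N^{-1})$ that avoid the origin, approach it as $N$ grows, and have mass of order $N^{-1/2}$.

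The original proof, the only one we know of, expands the trinomial probabilities in two variables and sums the result, following the cubic terms until they cancel. It then counts jumps of the sawtooth twice, once to align the odd values of $T_N$ with the even ones and once to treat short intervals. We condition on $T_N$ before approximating anything. The main term $\Phi(w)$ is then the same for all values of $T_N$, so the law of $T_N$ is needed only within $O(N^{-1/2})$, and there are no cubic terms to follow. Both counting arguments are replaced by one observation, Lemma~\ref{shift}: since $\lfloor x\rfloor$ is monotone, moving each $n$ in the sawtooth to any point of $[n,n+1]$ costs little more than moving it to $n+1$, and that is only a shift of the summation index.

Several ingredients are borrowed. The representation \eqref{W}, and the use of the identity $\tau(x)+\tau(x+\frac12)=\tau(2x)$ to merge the two parities, come from G\"otze and van Zwet. Conditioning on the absolute values of the observations is a standard device, used by \citet{Efron}, \citet{Hall} and \citet{BR}. Our conditional formula \eqref{cond} is the symmetric binomial case of Esseen's expansion. Sums of the sawtooth against Gaussian weights also arise for sums of independent lattice means, where \citet{DH} estimate them by partial summation and discrepancy bounds. No result of these papers is assumed below.

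Lemma~\ref{shift} also evaluates the oscillatory term. Let
\begin{equation}\label{L}
L_N(w)=\sum_{k=1}^\infty\frac{1}{\pi k}\,e^{-\pi^2k^2w^2/6}\sin\bigl(2\pi kw\sqrt\mu\bigr).
\end{equation}

\begin{theorem}\label{fourier}
Uniformly in $w\neq0$,
\begin{equation}\label{series}
F_N(w)=\Phi(w)+\mu^{-1/2}\varphi(w)L_N(w)+O(N^{-1}).
\end{equation}
There is an absolute constant $c>0$ such that, for every $N$,
\begin{equation}\label{lower}
\sup_{1\le w\le2}|F_N(w)-\Phi(w)|\ge cN^{-1/2}.
\end{equation}
\end{theorem}

G\"otze and van Zwet found this series, in a truncated and damped form, by smoothing in $w$ and applying Poisson summation. In their Theorem 1.2 it gives a lower bound of order $N^{-1/2}$ for $\sup_{w>0}|F_N(w)-\Phi(w)|$, with remainder $O(N^{-1}(\log N)^5)$, when $N$ is divisible by $3$. Formula \eqref{series} shows that the full series describes $F_N$ itself, for all $N$.

Section 2 contains the whole proof of Theorem~\ref{main}. Theorem~\ref{fourier} is deduced from it in Section 3.

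\section{Proof of Theorem 1.1}

We start from the de Moivre--Laplace theorem in total variation. This is classical (compare \citealp[Chapter VII]{Feller}, and \citealp{Prokhorov}), and we prove the form that we need.

\begin{lemma}\label{binomial}
Let $B$ be binomial $(m,p)$ and let $Y$ be normal with the same mean and variance. Put $\varepsilon=m^{-1/2}$ if $p=\frac23$ and $\varepsilon=m^{-1}$ if $p=\frac12$. In both cases
\[
\sum_{k\in\mathbb Z}\bigl|P(B=k)-P(|Y-k|\le\tfrac12)\bigr|=O(\varepsilon).
\]
\end{lemma}

\begin{proof}
We may take $m$ large. Let $q=1-p$ and $\sigma^2=mpq$, let $\gamma$ be the density of $Y$, and write $x=(k-mp)/\sigma$ and $u=k/m$. For $|x|\le m^{1/8}$, Stirling's formula gives
\[
P(B=k)=\frac{e^{-mH(u)+O(1/m)}}{\sqrt{2\pi mu(1-u)}},\qquad
H(u)=u\log\frac up+(1-u)\log\frac{1-u}q .
\]
Since $H(p)=H'(p)=0$ and $H''(p)=1/(pq)$, we have
\[
mH(u)=\tfrac12x^2+O(|x|^3/\sqrt m),\qquad u(1-u)=pq+O(|x|/\sqrt m).
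\]
If $p=\frac12$, both functions are symmetric about $u=p$, and the remainders improve to $O(x^4/m)$ and $O(x^2/m)$. As $\varepsilon x^4\le1$, in either case
\[
P(B=k)=\gamma(k)\bigl[1+O\bigl(\varepsilon(1+x^4)\bigr)\bigr].
\]
In the same range,
\[
P(|Y-k|\le\tfrac12)=\gamma(k)\int_{-1/2}^{1/2}\cosh\Bigl(\frac{xy}\sigma\Bigr)e^{-y^2/(2\sigma^2)}\,dy
=\gamma(k)\Bigl[1+O\Bigl(\frac{1+x^2}m\Bigr)\Bigr].
\]
The Riemann sums $\sum_k\gamma(k)(1+x^4)$ are bounded, so these $k$ contribute $O(\varepsilon)$. The normal probabilities of all other $k$ add up to $O(1/m)$. Both laws have total mass one, so the binomial probabilities of those $k$ add up to $O(\varepsilon)$.
\end{proof}

From now on we write $T$, $S$ and $g_n$ for $T_N$, $S_N$ and $g(n)$, and sums over $n$ run from $0$ to $N$. Apply the lemma to $B=T$. Then $\gamma(2n)=g_n/2$, and for $j=0,1$ this differs from $P(|Y-2n-j|\le\frac12)$ by at most the integral of $|\gamma'|$ over $[2n-\frac12,2n+\frac32]$. Since $\int|\gamma'|=2\max\gamma=O(N^{-1/2})$, we obtain
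\begin{equation}\label{weights}
\sum_n\bigl|2P(T=2n+j)-g_n\bigr|=O(N^{-1/2}),\qquad j=0,1.
\end{equation}
Adding the two cases shows that $\sum_ng_n=1+O(N^{-1/2})$. In particular $A_N$ is uniformly bounded.

The next lemma is the only place where the jumps of $\tau$ have to be dealt with.

\begin{lemma}\label{shift}
For $\alpha\ge0$, real $\beta$ and arbitrary points $s_n\in[n,n+1]$,
\[
\sum_ng_n\,\tau(\alpha\sqrt{s_n}+\beta)=\sum_ng_n\,\tau(\alpha\sqrt n+\beta)+O\Bigl(\frac{1+\alpha}{\sqrt N}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\tau_n=\tau(\alpha\sqrt n+\beta)$ and $\delta_n=\alpha(\sqrt{n+1}-\sqrt n)$. Because $x-\tau(x)$ is non-decreasing,
\begin{equation}\label{sandwich}
\tau_{n+1}-\delta_n\le\tau(\alpha\sqrt{s_n}+\beta)\le\tau_n+\delta_n .
\end{equation}
Multiply by $g_n$ and sum. We have $\sum_ng_n\delta_n=O(\alpha/\sqrt N)$, since $\delta_n\le\alpha/\sqrt N$ for $n\ge N/4$, while $g_n\delta_n\le2\alpha e^{-N/16}$ for $n<N/4$. Summation by parts and the unimodality of $g_n$ give
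\[
\Bigl|\sum_ng_n(\tau_{n+1}-\tau_n)\Bigr|
\le\frac12\Bigl(g_0+g_N+\sum_{n=1}^N|g_n-g_{n-1}|\Bigr)=\max_ng_n\le\frac2{\sqrt N}.
\]
So both bounds in \eqref{sandwich} sum to $\sum_ng_n\tau_n$, up to the stated error.
\end{proof}

We now prove \eqref{expansion}. Fix $w\ge0$. Given $T=t\ge1$, the event $W_N\le w$ is the event $S\le\lfloor y\rfloor$, where $y=(t+w\sqrt t)/2$. Since $\lfloor y\rfloor+\frac12=y-\tau(y)$, Lemma~\ref{binomial} with $p=\frac12$ and the boundedness of $\Phi''$ yield
\begin{equation}\label{cond}
\begin{split}
P(W_N\le w\mid T=t)&=\Phi\Bigl(w-\frac{2\tau(y)}{\sqrt t}\Bigr)+O(t^{-1})\\
&=\Phi(w)-\frac{2\varphi(w)}{\sqrt t}\,\tau\Bigl(\frac{t+w\sqrt t}2\Bigr)+O(t^{-1}).
\end{split}
\end{equation}
By Chebyshev's inequality, $P(T<N/3)\le2/N$. For $t\ge N/3$ we have $t^{-1/2}=\mu^{-1/2}+O(|t-\mu|N^{-3/2})$, and $E|T-\mu|\le\sqrt N$. Averaging \eqref{cond} therefore gives
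\begin{equation}\label{averaged}
F_N(w)=\Phi(w)-\frac{2\varphi(w)}{\sqrt\mu}\,E\,\tau\Bigl(\frac{T+w\sqrt T}2\Bigr)+O(N^{-1}).
\end{equation}
Put $\alpha=w/\sqrt2$ and separate the values $T=2n$ and $T=2n+1$. By \eqref{weights} and the periodicity of $\tau$,
\[
2E\,\tau\Bigl(\frac{T+w\sqrt T}2\Bigr)
=\sum_ng_n\Bigl[\tau(\alpha\sqrt n)+\tau\Bigl(\alpha\sqrt{n+\tfrac12}+\tfrac12\Bigr)\Bigr]+O(N^{-1/2}).
\]
Lemma~\ref{shift} replaces $n+\frac12$ by $n$ under the root, at a cost of $O((1+w)/\sqrt N)$. Since $\tau(x)+\tau(x+\frac12)=\tau(2x)$, the sum then equals $A_N(w)$. As $(1+w)\varphi(w)$ is bounded, \eqref{averaged} becomes $F_N(w)=\Psi_N(w)+O(N^{-1})$, uniformly in $w\ge0$. Taking left limits and using $F_N(-w)=1-F_N(w-)$, we obtain \eqref{expansion}.

At the origin, $A_N(0)=-\frac12\sum_ng_n=-\frac12+O(N^{-1/2})$. By symmetry,
\[
P(W_N=0)=2F_N(0)-1=\mu^{-1/2}\varphi(0)+O(N^{-1}),
\]
which is the first part of \eqref{atoms}.

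We turn to intervals. Let $w>0$ and $\rho=\sqrt{1+1/N}$. Then $\rho w\sqrt{2n}=w\sqrt{2s_n}$ with $s_n=n+n/N\in[n,n+1]$, so Lemma~\ref{shift} gives
\[
\varphi(w)\bigl[A_N(\rho w)-A_N(w)\bigr]=O(N^{-1/2}).
\]
Also $0\le\Phi(\rho w)-\Phi(w)\le w\varphi(w)/N$ and $0\le\varphi(w)-\varphi(\rho w)\le w^2\varphi(w)/N$. Hence $\Psi_N(\rho w)-\Psi_N(w)=O(N^{-1})$, and by \eqref{expansion},
\begin{equation}\label{step}
\sup_{w>0}P(w<W_N\le\rho w)=O(N^{-1}).
\end{equation}
Since $\log\rho\ge1/(4N)$, the interval $[d,d+\ell]$ is covered by at most $1+4N\log(1+\ell/d)$ intervals of the form $(w,\rho w]$. Its probability is therefore $O(N^{-1}+\ell/d)$. Symmetry gives the same bound on the negative axis, \eqref{expansion} carries it over to $\Psi_N$, and $\ell=0$ gives the second part of \eqref{atoms}. Theorem~\ref{main} is proved. \qed

\medskip
To see why $d$ must appear, consider for large $N$ the event that $T$ is odd, $|T-\mu|\le\sqrt N$ and $2S-T=1$. By \eqref{weights}, the first two conditions hold with probability bounded away from zero. Given such a value $T=t$, the third has probability $\Phi(2/\sqrt t)-\frac12+O(t^{-1})$ by Lemma~\ref{binomial}. So the event has probability of exact order $N^{-1/2}$. On it, $W_N=T^{-1/2}$ lies in an interval of length $O(N^{-1})$ about $\mu^{-1/2}$. This interval avoids the origin, and its mass is of the order $N^{-1/2}$ that Theorem~\ref{main} allows.

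\section{Evaluation of the oscillatory term}

Let $w>0$. Apply Lemma~\ref{shift} with $\alpha=w\sqrt2$, $\beta=0$ and $s_n=n+\theta$, and integrate over $0\le\theta\le1$. Replacing $g_n$ by $g(n+\theta)$ costs at most $\int|g'|=O(N^{-1/2})$, and the integral of $g$ beyond $N+1$ is exponentially small. Thus
\begin{equation}\label{integral}
A_N(w)=\int_0^\infty g(s)\,\tau(w\sqrt{2s})\,ds+O\Bigl(\frac{1+w}{\sqrt N}\Bigr).
\end{equation}
Put $\eta=\mu^{-1/2}$. The substitution $\sqrt{2s}=\sqrt\mu+y$ turns $g(s)\,ds$ into $h_\eta(y)\,dy$ on $y>-1/\eta$, where
\[
h_\xi(y)=\sqrt{6/\pi}\,(1+\xi y)\exp\bigl\{-6y^2(1+\xi y/2)^2\bigr\}.
\]
For $0\le\xi\le\eta$ and $y>-1/\eta$ we have $1+\xi y/2\ge\frac12$, and hence
\[
\frac{\partial}{\partial\xi}h_\xi(y)=O\bigl((1+|y|^5)e^{-3y^2/2}\bigr).
\]
With an error $O(\eta)$ we may therefore replace $h_\eta$ by $h_0$, the normal density with mean $0$ and variance $\frac1{12}$, and then integrate over the whole line:
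\begin{equation}\label{gauss}
A_N(w)=\int_{-\infty}^\infty h_0(y)\,\tau(w\sqrt\mu+wy)\,dy+O\Bigl(\frac{1+w}{\sqrt N}\Bigr).
\end{equation}

The Fourier series $\tau(x)=-\sum_{k\ge1}(\pi k)^{-1}\sin(2\pi kx)$ is valid off the integers and has uniformly bounded partial sums, so it can be integrated term by term. Since
\[
\int_{-\infty}^\infty h_0(y)\sin\bigl(2\pi kw(\sqrt\mu+y)\bigr)\,dy=e^{-\pi^2k^2w^2/6}\sin\bigl(2\pi kw\sqrt\mu\bigr),
\]
the integral in \eqref{gauss} equals $-L_N(w)$. Together with \eqref{Psi} and \eqref{expansion}, this proves \eqref{series} for $w>0$. The case $w<0$ follows by symmetry, because $L_N$ is odd and is continuous away from $0$.

Finally, if $N\ge2$, then $\sqrt\mu>1$, and we can choose $w\in[1,2]$ such that $w\sqrt\mu-\frac14$ is an integer. The number $r=e^{-\pi^2w^2/6}$ satisfies $e^{-2\pi^2/3}\le r<\frac15$, so
\[
\pi L_N(w)\ge r-\sum_{k\ge2}r^k\ge\tfrac34\,e^{-2\pi^2/3}.
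\]
Now \eqref{series} gives \eqref{lower} for all large $N$. For each of the finitely many other $N$, the left side of \eqref{lower} is positive because $F_N$ is a step function. Decreasing $c$ if necessary, we obtain Theorem~\ref{fourier}. \qed

\end{document}
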